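\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\He}{\operatorname{He}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{String Stability of Asynchronously Switched Linear Platoons:
A Gain-Matching Condition and Barenblatt's Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear predecessor-following platoons with constant time headway in
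which each vehicle has its own switching signal over a finite set of
powertrain and controller modes. Every mode is assumed stable and strictly
string stable at low frequency. Such a mode has a positive diffusivity,
determined by the headway and two gains. Let $\kappa$ be the ratio of the
largest diffusivity to the smallest. If $\kappa>1$, no dwell time gives
acceleration string stability. The worst-case $\mathcal L_2$ gain grows at
least as a power of the platoon length $N$, and two switches per vehicle
produce a peak gain of order at least $N^\beta$, where $1/2-\beta$ is the
anomalous exponent of Barenblatt's filtration equation. When the links also
satisfy a strict dissipation inequality, this exponent is sharp: the peak gain
has exact order $N^\beta$ for a bounded number of switches per vehicle, and its
growth exponent tends to $\beta$ as the average dwell time increases. Under the
same inequality, $\kappa=1$ is necessary and sufficient for string stability,
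and the worst-case peak response to bounded attack-estimation errors on all
links has the same exponent, or order $\ln N$ when $\kappa=1$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{A}{} platoon is string stable when the response of its members to
a disturbance is bounded independently of the number of vehicles
\cite{Swaroop96,Ploeg14}. For time-invariant vehicles under a
constant-time-headway (CTH) policy \cite{Ioannou93}, this can be certified one
vehicle at a time. If each available design has $\mathcal L_2$ gain at most
one, then so does every string assembled from these designs.

Vehicles, however, change gear, torque source, and controller gains, and they
do so at different instants. For internal stability the remedy is well known:
sufficiently slow switching among stable modes is stable \cite{Hespanha99}.
Switched designs have been applied to platoons, for example to handle
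communication losses \cite{Harfouch18}. It is natural to expect that slow
switching also preserves string stability. Small-gain results such as
\cite{Besselink17} do not decide the matter, because they need a link gain below
one, and a CTH link has unit gain at zero frequency.

The closest work is that of Eslami and Yu \cite{Eslami26}, who consider
switched third-order vehicles with false data injection on every link. They
bound the attack-estimation errors, give a sufficient linear matrix inequality
(LMI) for $\mathcal L_2$ acceleration string stability, and bound the
acceleration power caused by the errors by a quantity of order $N$. Their
vehicles share one switching signal. They leave open vehicle-specific
switching, acceleration peaks, and the true growth of the attack response.
Polynomial accumulation of disturbances that enter at every vehicle is known for
time-invariant strings \cite{Kumar26}. The growth found below has a different
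cause and occurs when only the leader is disturbed.

Our starting point is the classical observation that long waves in traffic are
convected and diffused \cite{Whitham74}. With vehicle-specific switching, the
diffusivity varies both with time and with the vehicle index. Diffusions with
such rough coefficients can concentrate mass. Their transition probabilities may
be singular \cite{Fabes81}, and their Sobolev regularity is limited
\cite{Krylov16,Dong26}. The extreme rate of concentration is the anomalous
exponent of Barenblatt's equation \cite{Kamin91,Armstrong10,Krylov16}, which
also governs controlled martingales \cite{Gurel14,Armstrong16}. The exponent and
its use as a barrier are taken from these works. Their discrete-time results rely
on nonnegative transition kernels. The impulse response of a vehicle generally
changes sign, so a platoon has no comparison principle, and other arguments are
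needed.

For the model of \cite{Eslami26} with vehicle-specific switching, and with modes
that are stable and strictly string stable at low frequency, we prove the
following.
\begin{enumerate}
\item Unless $(1-hk_{2,p})/k_{1,p}$ is the same in every mode $p$, the
worst-case $\mathcal L_q$ acceleration gain grows at least as a power of $N$, for
every $q\in(1,\infty]$ and every finite dwell time. Here $h$ is the headway, and
$k_{1,p}$ and $k_{2,p}$ are the spacing and velocity gains. For $q=\infty$ the
power is at least $\beta(\kappa)$ (Theorems~\ref{thm:peak} and~\ref{thm:Lq}).
\item Under a strict link dissipation inequality, the peak gain has exact order
$N^{\beta}$ when the number of switches per vehicle is bounded. For average
dwell time $\tau_a$, its exponent lies between $\beta$ and
$\beta+O(\tau_a^{-\delta})$ for some $\delta>0$. The same holds for bounded
estimation errors on all links, with $\ln N$ in place of $N^\beta$ when the
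gains are matched (Theorem~\ref{thm:upper}).
\item Under that inequality, the matching condition is necessary and sufficient
for $\mathcal L_q$ string stability, $2\le q\le\infty$, whatever the finite dwell
time (Corollary~\ref{cor:criterion}).
\end{enumerate}
Section~\ref{sec:formulation} gives the model and the assumptions.
Section~\ref{sec:diffusion} rewrites the string as a diffusion scheme.
Section~\ref{sec:stability} proves the bounds, Section~\ref{sec:example} works
out an example, and Section~\ref{sec:conclusion} lists what remains open.

\emph{Notation:} $\norm{\cdot}_q$ is the norm of $\mathcal L_q(\R)$,
$\ip fg=\int fg$, $*$ is convolution, $T^*$ is the adjoint of $T$, and
$\He(M)=M+M\T$. A prime or $\partial$ denotes differentiation in time. The
positive constants $c$ and $C$ may change from line to line. They never depend
on $N$, on the inputs, or on the particular switching signals.

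\section{Problem Formulation}\label{sec:formulation}

\subsection{Switched Link Dynamics}
Vehicle $0$ is the leader. Follower $i$ has position $s_i$, velocity $v_i$,
acceleration $a_i$, and mode $\sigma_i(t)$ in a finite set $\mathcal S$. With
standstill gap $d$ and headway $h>0$, let $\zeta_i=s_{i-1}-s_i-d-hv_i$ and
$\Delta v_i=v_{i-1}-v_i$. In mode $p=\sigma_i(t)$,
\[
\tau_p\dot a_i+a_i=k_{1,p}\zeta_i+k_{2,p}\Delta v_i+k_{3,p}(a_{i-1}-a_i)
+k_p\T r_i ,
\]
where $\tau_p>0$, $k_p=[k_{1,p},k_{2,p},k_{3,p}]\T$, and $r_i\in\R^3$ is the
error left in the predecessor's state packet after attack compensation. For
$\xi_i=[\zeta_i,\Delta v_i,a_i]\T$ this gives
\begin{equation}\label{eq:link}
\dot\xi_i=A_p\xi_i+B_pa_{i-1}+\tau_p^{-1}C_a\T k_p\T r_i ,
\end{equation}
\[
A_p=\begin{bmatrix}0&1&-h\\0&0&-1\\
k_{1,p}/\tau_p&k_{2,p}/\tau_p&-(1+k_{3,p})/\tau_p\end{bmatrix},\quad
B_p=\begin{bmatrix}0\\1\\k_{3,p}/\tau_p\end{bmatrix},\quad
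C_a=\begin{bmatrix}0&0&1\end{bmatrix}.
\]
This is the predecessor chain of \cite{Eslami26}, except that the signals
$\sigma_i$ may differ. From now on, velocities are measured from the cruising
speed.

\subsection{Switching Signals and Amplification Gains}
Fix $N_0\ge2$ and $\tau_a\in[0,\infty]$. The class $\Sigma$ consists of the
piecewise constant signals on $\R$ with at most $N_0+T/\tau_a$ switches in every
interval of length $T>0$. Thus $\tau_a=0$ is arbitrary switching, and
$\tau_a=\infty$ allows at most $N_0$ switches in total.

\begin{definition}\label{def:gains}
Consider bounded, compactly supported inputs acting on a platoon that is
initially at equilibrium. Define
\[
\Gamma_q(N)=\sup\{\norm{a_n}_q:\norm{a_0}_q\le1,\ r_i\equiv0\},\qquad
\Lambda(N)=\sup\{\norm{a_n}_\infty:a_0\equiv0,\ \norm{r_i}_\infty\le1\},
\]
where the suprema also run over $0\le n\le N$ and
$\sigma_1,\ldots,\sigma_n\in\Sigma$. The platoon is \emph{$\mathcal L_q$ string
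stable} if $\sup_N\Gamma_q(N)<\infty$.
\end{definition}

This requirement is weaker than a gain of at most one on each link, so its
failure is a stronger conclusion.

\subsection{Mode Diffusivities and Link Dissipation}
If $A_p$ is Hurwitz, the input $a_{i-1}\equiv1$ has the equilibrium
$[\theta_p,h,1]\T$, where
\begin{equation}\label{eq:D}
\theta_p:=\frac{1-hk_{2,p}}{k_{1,p}} .\qquad\text{We call}\quad
D_p:=\frac{h^2}{2}-\theta_p
\end{equation}
the \emph{diffusivity} of mode $p$. The frozen transfer function from $a_{i-1}$
to $a_i$ has squared magnitude $1-2D_p\omega^2+O(\omega^4)$. The first
assumption therefore asks for stability and strict low-frequency attenuation.

\begin{assumption}\label{as:modes}
For every $p\in\mathcal S$, $A_p$ is Hurwitz and $D_p>0$.
\end{assumption}

Let modes $p_-$ and $p_+$ attain $D_-=\min_pD_p$ and $D_+=\max_pD_p$. Put
$\bar D=(D_-+D_+)/2$ and $\kappa=D_+/D_-$. The gains are \emph{matched} if
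$\kappa=1$, that is, if $\theta_p$ does not depend on $p$.

The lower bounds use only Assumption~\ref{as:modes}. The upper bounds also use
the following condition.

\begin{assumption}\label{as:diss}
There are $M_0,\lambda,\mu,\varepsilon>0$ such that, for every
$\sigma\in\Sigma$, the transition matrix of \eqref{eq:link} satisfies
\begin{equation}\label{eq:ues}
\norm{\Phi_\sigma(t,s)}\le M_0e^{-\lambda(t-s)},\qquad t\ge s,
\end{equation}
and, for $r_i\equiv0$ and every $v_{i-1}\in H^1(\R)$,
\begin{equation}\label{eq:diss}
\norm{v_i}_2^2+\mu\norm{a_i}_2^2\le
\norm{v_{i-1}}_2^2+(\mu-\varepsilon)\norm{a_{i-1}}_2^2 .
\end{equation}
\end{assumption}

Whenever \eqref{eq:ues} holds, responses to inputs on all of $\R$ are defined by
variation of constants from $-\infty$. Assumption~\ref{as:diss} has a finite
certificate.

\begin{proposition}\label{prop:lmi}
Let $Q$ be the symmetric matrix with $\xi\T Q\xi=2\zeta a-(\Delta v)^2$. Suppose
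that the $A_p$ have a common quadratic Lyapunov function and that, for some
$P=P\T$ and $\mu>0$,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}\He(PA_p)+Q+\mu C_a\T C_a&PB_p\\B_p\T P&-\mu\end{bmatrix}\prec0,
\qquad p\in\mathcal S .
\end{equation}
Then Assumption~\ref{as:diss} holds under arbitrary switching.
\end{proposition}

\begin{IEEEproof}
The Lyapunov function gives \eqref{eq:ues}. Since $\Delta v_i=\dot\zeta_i+ha_i$,
\[
v_i^2-v_{i-1}^2=\xi_i\T Q\xi_i-\tfrac{d}{dt}(2v_i\zeta_i+hv_i^2).
\]
By \eqref{eq:lmi},
$\frac{d}{dt}(\xi_i\T P\xi_i)+\xi_i\T Q\xi_i+\mu a_i^2\le(\mu-\varepsilon)a_{i-1}^2$
for some $\varepsilon>0$. Integrating both relations over $\R$ gives
\eqref{eq:diss}.
\end{IEEEproof}

The certificate is strict, so it survives small changes of the gains. In
particular, it does not force them to be matched.

\section{Diffusion Structure of the String}\label{sec:diffusion}

We pass to the retarded time $x$. In this section and in the proofs of
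Section~\ref{sec:stability}, $v_i(x)$ and $a_i(x)$ denote the values at
$t=x+ih$, while $\sigma_i(x)$ and $r_i(x)$ denote the values at $t=x+(i-1)h$.
These shifts preserve $\Sigma$ and all $\mathcal L_q$ norms.

An integral operator $T$ is called \emph{localized} if its kernel is bounded by
$Ce^{-\lambda|x-x'|}$. Writing $u(x')-u(x)$ as an integral of $u'$ gives
\begin{equation}\label{eq:freeze}
|Tu-(T1)u|\le C\,e^{-\lambda|\cdot|}*|u'| .
\end{equation}
The same inequality holds for $T-I$. The first lemma represents each link
exactly as one step of a diffusion scheme.

\begin{lemma}\label{lem:link}
Let $\sigma=\sigma_i$ satisfy \eqref{eq:ues}, let $S$ be a locally finite set
containing its switching instants, and put $\varpi(x)=e^{-\lambda\dist(x,S)}$.
There are operators $K=K_i$ and $G=G_i$ such that
\begin{equation}\label{eq:scheme}
v_i=v_{i-1}+(Kv_{i-1}'+Gr_i)',\qquad
a_i=Ha_{i-1}+(Gr_i)'',\qquad H:=I+\partial^2K,
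\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] $K$, $\partial K$, $H$, $G$, $\partial G$, and $\partial^2G$ are
localized.
\item[(b)] $|K1-D_\sigma|+|K^*1-D_\sigma|+|(K1)'|+|(K1)''|\le C\varpi$. If
$\kappa=1$, then $K1\equiv D_+$.
\item[(c)] If $r=[f,0,0]\T$, where $|f|\le1$ and $f$ is constant between the
points of $S$, then $|Gr-f|\le C\varpi$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In the original time, put $Y(t)=\int_0^h(h-s)a_i(t+s)\,ds-\zeta_i(t)$. The first
two rows of \eqref{eq:link} give
\[
Y'(t)=\int_0^ha_i(t+s)\,ds-\Delta v_i(t)=v_i(t+h)-v_{i-1}(t),\qquad
Y''(t)=a_i(t+h)-a_{i-1}(t).
\]
Define $K$ and $G$ by $Y=Ka_{i-1}+Gr_i$. This gives \eqref{eq:scheme}, and (a)
follows from \eqref{eq:ues} and variation of constants.

The kernels at $(x,x')$ vanish for $x'>x+h$ and otherwise depend only on
$\sigma$ in $[x',x+h]$. Fix $x$ and replace $\sigma$ by the constant
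$p=\sigma(x)$. The kernels at $(x,x')$ and $(x',x)$ change only where
$|x-x'|\ge\dist(x,S)-h$, and this region contributes $O(\varpi(x))$ to their
integrals. In the frozen mode, $K$ is a convolution, and the equilibrium
$[\theta_p,h,1]\T$ gives $K1=K^*1=D_p$. A constant error $[f,0,0]\T$ has the
equilibrium $[-f,0,0]\T$, for which $Y=f$. This proves the estimates in (b)
and~(c). If $\kappa=1$, then $[\theta_p,h,1]\T$ is an equilibrium of every mode,
so $K1\equiv D_+$.
\end{IEEEproof}

Since $H^*\varphi=\varphi+K^*\varphi''$, part (b) and \eqref{eq:freeze} give
\begin{equation}\label{eq:consistency}
|H^*\varphi-\varphi-D_\sigma\varphi''|
\le C\bigl(e^{-\lambda|\cdot|}*|\varphi'''|+\varpi|\varphi''|\bigr).
\end{equation}
By (a) and truncation of the inputs, $\Gamma_\infty$ and $\Lambda$ also bound the
responses to bounded inputs without compact support. Likewise, if the input and
all switching signals have a common period, $\Gamma_q$ bounds the gain in the
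$\mathcal L_q$ norm over one period.

In \eqref{eq:consistency}, the vehicle index plays the role of the evolution
variable. We denote its continuous version by $y$. Choosing the diffusivity that
makes $\varphi$ largest leads to Barenblatt's equation
\begin{equation}\label{eq:barenblatt}
\psi_y=\max\{D_-\psi_{xx},\,D_+\psi_{xx}\}.
\end{equation}
We use the following known result \cite{Kamin91},
\cite[Thm.~1.1 and Prop.~3.9]{Armstrong10}. There are a unique $\alpha>0$ and a
positive $\Psi\in C^2(\R)$, unique up to a factor, such that
$\Psi(x)\le Ce^{-cx^2}$ and
\[
\psi(y,x)=y^{-\alpha}\Psi(x/\sqrt y)
\]
solves \eqref{eq:barenblatt} for $y>0$. By uniqueness, $\Psi$ is even and
$\alpha$ depends only on $\kappa$. Define
\begin{equation}\label{eq:beta}
\beta=\beta(\kappa):=\tfrac12-\alpha,\qquad
S_N:=\sum_{k=1}^Nk^{\beta-1}.
\end{equation}
The next lemma collects the properties of the profile that we need; see also
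\cite[Sec.~5]{Krylov16}.

\begin{lemma}\label{lem:profile}
There is $x_*>0$ such that $\Psi''<0$ for $|x|<x_*$ and $\Psi''>0$ for
$|x|>x_*$. The function $\Psi''$ is Lipschitz, and the first three derivatives
of $\Psi$ have Gaussian decay. Moreover, $0\le\beta<1/2$, with $\beta=0$ if and
only if $\kappa=1$.
\end{lemma}

\begin{IEEEproof}
With $f=\frac x2\Psi'+\alpha\Psi$, equation \eqref{eq:barenblatt} reads
$\max\{D_-\Psi'',D_+\Psi''\}=-f$. At a critical point of $\Psi$ we have $f>0$, so
that point is a strict maximum. Hence $\Psi'<0$ for $x>0$. At a positive zero of
$f$ we have $\Psi''=0$ and $f'=(\alpha+\frac12)\Psi'<0$, so there is at most one
such zero. There is one, because a positive decaying function is not concave.
Convexity gives $|\Psi'(x)|\le\Psi(x-1)$ for $x\ge x_*+1$. Since $\Psi''$ is a
piecewise linear function of $f\in C^1$, the claims on $\Psi''$ and $\Psi'''$
follow. Integrating the equation and using $\int\Psi''=0$ gives
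$\beta\int\Psi=(D_+-D_-)\int\max\{\Psi'',0\}$, which proves the last claim.
\end{IEEEproof}

Thus $S_N$ has order $N^\beta$ if $\kappa>1$ and order $\ln N$ if $\kappa=1$.

\section{String Stability Analysis}\label{sec:stability}

Subsection~\ref{sec:lower} constructs amplifying switching patterns,
Subsection~\ref{sec:upper} bounds the effect of all admissible patterns, and
Subsection~\ref{sec:criterion} combines the two.

\subsection{Amplification under Slow Switching}\label{sec:lower}

Because the finitely many $A_p$ are Hurwitz, there is $T_0$ such that
\eqref{eq:ues} holds, with common constants, for all signals whose switches are
at least $T_0$ apart \cite{Hespanha99}. Only such signals occur in this
subsection, so Lemma~\ref{lem:link} applies without Assumption~\ref{as:diss}.

\begin{theorem}\label{thm:peak}
Under Assumption~\ref{as:modes}, for every $\tau_a\in[0,\infty]$ and $N\ge1$,
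\begin{equation}\label{eq:peak-lower}
\Gamma_\infty(N)\ge cN^\beta,\qquad \Lambda(N)\ge cS_N .
\end{equation}
For any prescribed $T$, these bounds hold, with $c$ depending on $T$, using
signals that switch at most twice, at instants at least $T$ apart.
\end{theorem}

\begin{IEEEproof}
Write $\psi_k=\psi(k,\cdot)$ and fix an integer $k_0$ with
$2x_*\sqrt{k_0}\ge\max\{T,T_0\}$. Assign to vehicle $i$ the index $k=k_0+N-i$,
and let
\[
\sigma_i(x)=p_-\ \text{ for }|x|<x_*\sqrt k,\qquad
\sigma_i(x)=p_+\ \text{ otherwise}.
\]
By Lemma~\ref{lem:profile}, $D_{\sigma_i}\psi_k''=\psi_y(k,\cdot)$. By scaling,
$\norm{\psi_k'''}_1$ and $\norm{\psi_k''}_\infty$ are $O(k^{-1-\alpha})$, and
$\norm{\psi_{yy}(y,\cdot)}_1=O(y^{-3/2-\alpha})$. Apply \eqref{eq:consistency}
with $S=\{\pm x_*\sqrt k\}$. The defect $e_k:=\psi_{k+1}-H_i^*\psi_k$ then
satisfies
\[
\norm{e_k}_1\le Ck^{-1-\alpha},
\]
which is summable because $\alpha>0$.

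By \eqref{eq:scheme},
$\ip{a_i}{\psi_k}=\ip{a_{i-1}}{\psi_{k+1}-e_k}+\ip{G_ir_i}{\psi_k''}$. Summation
over $i$ telescopes:
\begin{equation}\label{eq:telescope}
\ip{a_0}{\psi_{k_0+N}}+\sum_{i=1}^N\ip{G_ir_i}{\psi_k''}
=\ip{a_N}{\psi_{k_0}}+\sum_{i=1}^N\ip{a_{i-1}}{e_k}
\le C\max_{0\le i\le N}\norm{a_i}_\infty .
\end{equation}
First take $r_i\equiv0$, and let $a_0$ be the indicator function of
$|x|\le\sqrt{k_0+N}$. The left side equals $(k_0+N)^\beta\int_{-1}^1\Psi$, which
proves the first bound.

Next take $a_0\equiv0$ and $r_i=[\operatorname{sign}\psi_k'',0,0]\T$.
Lemma~\ref{lem:link}(c) gives
\[
\ip{G_ir_i}{\psi_k''}\ge\norm{\Psi''}_1k^{\beta-1}-Ck^{\beta-3/2},
\]
with $C$ independent of $k_0$. For $k_0$ large, the right side is at least
$ck^{\beta-1}$, and \eqref{eq:telescope} proves the second bound.
\end{IEEEproof}

The pattern above concentrates acceleration near one instant. To amplify
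$\mathcal L_q$ norms with $q<\infty$, we concentrate it on many time scales in
succession, in the spirit of the singular measures of \cite{Fabes81}.

\begin{theorem}\label{thm:Lq}
Let Assumption~\ref{as:modes} hold with $\kappa>1$. There is $\gamma>0$,
depending only on $D_-$ and $D_+$, such that for every $\tau_a<\infty$ and
$q\in(1,\infty)$,
\[
\Gamma_q(N)\ge cN^{\gamma(1-1/q)},\qquad N\ge1,
\]
where $c>0$ may depend on $\tau_a$ and $q$.
\end{theorem}

\begin{IEEEproof}
Let $q'=q/(q-1)$, $d_1=(D_+-D_-)/\pi$, $d(x)=\bar D-d_1\cos x$, and
$b=d_1/(12\bar D)$. Integers $M$ and $R\ge3$, depending only on $D_\pm$, are
chosen below. Fix an integer $\ell_0\ge\max\{1,T_0,\tau_a\}$ and put
$\ell_j=\ell_0R^j$ for $1\le j\le J$. All functions in this proof have period
$2\pi\ell_J$. Integrals are averages over a period, and $\norm{\cdot}$ is the
corresponding $\mathcal L_{q'}$ norm. No constant depends on $J$.

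\emph{Step 1: averaged links.} Let $\vartheta$ have density
$(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi)$. Set $\sigma(x)=p_+$ if
$\cos(x/\ell_j-\vartheta)<0$, and $\sigma(x)=p_-$ otherwise. Every realization has
dwell time $\pi\ell_j$ and lies in $\Sigma$. Direct integration gives
$\mathbb E D_{\sigma(x)}=d(x/\ell_j)$ and $\mathbb E\varpi(x)\le C/\ell_j$. By
\eqref{eq:consistency}, $P_j:=\mathbb EH^*$ satisfies
\begin{equation}\label{eq:averaged}
\norm{P_j\varphi-\varphi-d(\cdot/\ell_j)\varphi''}
\le C\bigl(\norm{\varphi'''}+\ell_j^{-1}\norm{\varphi''}\bigr).
\end{equation}
A product of at most $n$ such operators is an average of adjoints of admissible
platoons, so its norm is at most $\Gamma_q(n)$.

\emph{Step 2: a growing solution.} Let
\[
\varphi_0(x)=\prod_{j=1}^J\bigl(1+\tfrac b2\cos(x/\ell_j)\bigr)^{1/q'} .
\]
Since $R\ge3$, the Riesz product $\varphi_0^{q'}$ has mean one, so
$\norm{\varphi_0}=1$. Starting from $\varphi_0$, run the stages $j=1,\ldots,J$ in
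this order. Stage $j$ solves $\varphi_y=d(x/\ell_j)\varphi_{xx}$ for a duration
$M\ell_j^2$. Let $n=M\sum_j\ell_j^2$ be the total duration.

By duality, $\int\varphi(n)=\int\varphi_0\rho$. Here $\rho$ is the probability
density obtained from the constant $1$ by running
$\rho_y=(d(x/\ell_j)\rho)_{xx}$ through the stages $J,\ldots,1$. During stage
$j$, put $m_k=\int\cos(kx/\ell_j)\rho$. In terms of the elapsed duration $u$,
measured in units of $\ell_j^2$,
\[
\frac{dm_1}{du}=-\bar Dm_1+\frac{d_1}2(1+m_2),\qquad
\frac{dm_2}{du}\ge-4\bar Dm_2-4d_1,\qquad |m_k|\le1 .
\]
Hence $m_2\ge-d_1/\bar D-e^{-4\bar Du}$. Since $d_1/\bar D<2/\pi$ and
$(1-2/\pi)/2>1/6$, we can fix $M$ so that $m_1\ge2b$ at the end of the stage. The
remaining stages change $\int\cos(x/\ell_j)\rho$ by at most
\[
D_+\ell_j^{-2}\sum_{i<j}M\ell_i^2\le D_+M/(R^2-1),
\]
which is at most $b$ for large $R$. The final density therefore satisfies
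$\int\cos(x/\ell_j)\rho\ge b$ for every $j$. Jensen's inequality and
$\ln(1+s)\ge s-s^2$ for $|s|\le1/2$ give
\begin{equation}\label{eq:riesz}
\norm{\varphi(n)}\ge\int\varphi_0\rho\ge\exp\int\rho\ln\varphi_0
\ge\exp\frac{Jb^2}{4q'} .
\end{equation}

\emph{Step 3: transfer to the platoon.} Put
$[f]_j=\sum_{k=0}^4\ell_j^k\norm{\partial^kf}$. After rescaling, every stage is
the same uniformly parabolic equation with a smooth coefficient, run for a
duration $M$. The standard estimates for its fundamental solution and for the
differentiated equation \cite[Ch.~9]{Friedman64} give a constant
$C_1=C_1(D_\pm,M)\ge1$ with the following properties. If stage $j$ starts from
$f$, then $[\varphi]_j\le C_1[f]_j$ throughout the stage, and
$[\varphi]_j\le C_1\norm f$ at its end. Fix $R$ so that also $R\ge2C_1$.

The first four derivatives of $\ln\varphi_0$ are bounded uniformly in $J$, so
$[\varphi_0]_1\le C$. Since $[f]_j\le R^4[f]_{j-1}$, we obtain
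$[\varphi]_j\le CC_1^j$ throughout stage $j$. For a unit step $[k,k+1]$ in that
stage, \eqref{eq:averaged} and Taylor's formula in $y$ give
\[
\norm{\varphi(k+1)-P_j\varphi(k)}\le CC_1^j\ell_j^{-3}.
\]
Stage $j$ has $M\ell_j^2$ steps, so all defects together have norm at most
$C\sum_j(C_1/R)^j\le C$. Now $\varphi(n)$ is the sum of the images of $\varphi_0$
and of the defects under products of at most $n$ operators $P_j$. Hence
$\norm{\varphi(n)}\le C\Gamma_q(n)$.

Given $N$, take the largest $J$ with $2M\ell_0^2R^{2J}\le N$, so that $n\le N$.
Then \eqref{eq:riesz} proves the theorem with $\gamma=b^2/(8\ln R)$. Small $N$
are covered by $\Gamma_q\ge1$.
\end{IEEEproof}

\subsection{Upper Bounds}\label{sec:upper}

Assumptions~\ref{as:modes} and~\ref{as:diss} are in force in this subsection.
Constants depend only on $h$, the mode data, $N_0$, and the constants in
Assumption~\ref{as:diss}, and not otherwise on $\tau_a$. We approximate the
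platoon at every scale by a solution of
\begin{equation}\label{eq:pde}
z_y=(Dz_x)_x,\qquad D(y,x)=D_{\sigma_i(x)}\ \text{ for }y\in(i-1,i],
\end{equation}
and transfer the regularity of that solution back to the platoon. This is the
strategy of Campanato-type iteration, as used in homogenization
\cite{Avellaneda87}.

Let $w_\ell(x)=\operatorname{sech}(x/\ell)$, and define
\[
\norm f_{[\ell]}=\norm{w_\ell f}_2,\qquad
\norm f_{[\ell],k}^2=\sum_{j=0}^k\norm{\partial^jf}_{[\ell]}^2 .
\]
Fix an integer $\ell_*\ge\max\{2,2/\lambda\}$. We have
$|\partial^jw_\ell|\le C\ell^{-j}w_\ell$ for $j\le2$, and
$w_\ell(x)\le e^{|x-x'|/\ell}w_\ell(x')$. For $\ell\ge\ell_*$ and localized $T$,
Young's inequality therefore gives
\begin{equation}\label{eq:commutator}
\norm{Tf}_{[\ell]}\le C\norm f_{[\ell]},\qquad
\norm{[w_\ell,T]f}_2\le C\ell^{-1}\norm f_{[\ell]},
\end{equation}
where $[w,T]=wT-Tw$. For every $\ell>0$, it also gives
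\begin{equation}\label{eq:poincare}
\norm{f-f(0)}_{[\ell]}\le C\ell\norm{f'}_{[\ell]} .
\end{equation}
The first step is a local form of the dissipation inequality.

\begin{lemma}\label{lem:energy}
Let $\ell\ge\ell_*$ and $0<N-n\le4\ell^2$. If
$e_i=e_{i-1}+(K_ie_{i-1}'+f_i)'$ for $n<i\le N$, then
\[
\max_{n\le i\le N}\norm{e_i}_{[\ell]}^2+\sum_{i=n}^N\norm{e_i'}_{[\ell]}^2
\le C\Bigl(\norm{e_n}_{[\ell],1}^2+\sum_{i=n+1}^N\norm{f_i}_{[\ell],2}^2\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
Consider one step, and write $e=e_{i-1}$, $w=w_\ell$, $u=we$, and $Vu=u+(Ku')'$.
With $\norm u_*^2=\norm u_2^2+\mu\norm{u'}_2^2$, inequality \eqref{eq:diss} states
that $\norm{Vu}_*^2\le\norm u_*^2-\varepsilon\norm{u'}_2^2$. The product rule
gives $we_i=Vu+F'+g$, where
\[
F=-K(w'e)+[w,K]e'+wf,\qquad g=-w'(Ke'+f).
\]
Put $B=\ell^{-1}\norm u_*+\norm f_{[\ell],2}$. We have
$\partial[w,K]=[w,\partial K]+w'K$ and
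$\partial^2[w,K]=[w,H]+2w'\partial K+w''K$. Together with
\eqref{eq:commutator} and $\norm{e'}_{[\ell]}\le\norm{u'}_2+\ell^{-1}\norm u_2$,
these identities give
\[
\norm F_{H^2}\le CB,\qquad \norm g_{H^1}\le C\ell^{-1}(\norm{u'}_2+B)\le CB .
\]
Expand $\norm{Vu+F'+g}_*^2$. Since $\ip{Vu}{F'}=-\ip{(Vu)'}F$ and $(Vu)'=Hu'$, the
cross term with $F'$ is at most $CB\norm{u'}_2$. The cross term with $g$ is at
most $C\norm u_*\norm g_{H^1}\le CB(\norm{u'}_2+B)$. Hence
\[
\norm{we_i}_*^2+c\norm{e_{i-1}'}_{[\ell]}^2
\le(1+C\ell^{-2})\norm{we_{i-1}}_*^2+C\norm{f_i}_{[\ell],2}^2 .
\]
Iteration over at most $4\ell^2$ steps proves the claim.
\end{IEEEproof}

For a function $u(y,x)$, define the scale-invariant quantities
\[
\cE_\ell(u)^2=\frac1\ell\int_{N-\ell^2}^N\norm{u_x}_{[\ell]}^2\,dy,\qquad
\cM_\ell(u)^2=\frac1{\ell^3}\int_{N-\ell^2}^N\norm u_{[\ell]}^2\,dy .
\]
Solutions of \eqref{eq:pde} are weak solutions with finite weighted energy. They
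exist and are unique for data in the weighted $\mathcal L_2$ space. Testing with
$w_\ell^2z$ shows that, on an interval $[y_0,y_1]$ of length at most $\ell^2$,
\begin{equation}\label{eq:pde-energy}
\sup_y\norm{z(y)}_{[\ell]}^2+\int_{y_0}^{y_1}\norm{z_x}_{[\ell]}^2\,dy
\le C\norm{z(y_0)}_{[\ell]}^2 .
\end{equation}
The next lemma gives weighted forms of two known estimates: higher integrability
of Meyers type and the Barenblatt barrier bound; compare \cite{Krylov16}.

\begin{lemma}\label{lem:pde}
Let $z_y=(Dz_x)_x$, where $D$ is measurable with values in $[D_-,D_+]$.
\begin{enumerate}
\item[(a)] There is $m=m(\kappa)\in(2,4]$ such that, for $y_1-y_0\le\ell^2$ and
$s\in\{2,m\}$,
\[
\norm{w_\ell z_x}_{\mathcal L_s((y_0,y_1)\times\R)}
\le C\ell^{3/s-1/2}\norm{z_x(y_0)}_{[\ell]} .
\]
\item[(b)] If $z$ is a solution for $N-\ell^2<y\le N$ and $0<\rho\le\ell/2$, then
$\cE_\rho(z)\le C(\rho/\ell)^{2\alpha}\cM_\ell(z)$.
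\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By scaling, take $\ell=1$ and write $w=w_1$.

(a) Subtract $z(y_0,0)$ from $z$. The case $s=2$ follows from
\eqref{eq:poincare} and \eqref{eq:pde-energy}. The function $u=wz$ solves
\[
u_y-\bar Du_{xx}=\bigl((D-\bar D)u_x\bigr)_x-(Dw'z)_x-Dw'z_x .
\]
The embedding $\mathcal L_\infty\mathcal L_2\cap\mathcal L_2H^1\subset\mathcal L_6$
shows that $Dw'z\in\mathcal L_2\cap\mathcal L_6$. Also $u(y_0)\in H^1$ and
$Dw'z_x\in\mathcal L_2$. All these norms are at most $C\norm{z_x(y_0)}_{[1]}$. By
the same embedding, the heat flow of the initial value and of the last source
has its $x$-derivative in $\mathcal L_2\cap\mathcal L_6$.

For $U_y-\bar DU_{xx}=F_x$ with zero initial value, the map $F\mapsto\bar DU_x$
has norm at most one on $\mathcal L_2$ by Plancherel's theorem. It is bounded on
$\mathcal L_4$ by the parabolic Calder\'on--Zygmund estimate. We have
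$|D-\bar D|/\bar D\le(\kappa-1)/(\kappa+1)<1$. By Riesz--Thorin interpolation,
the first term on the right therefore acts on $u_x$ as a strict contraction, both
in $\mathcal L_2$ and in $\mathcal L_m$ for some $m>2$. The Neumann series
proves~(a).

(b) Translate so that $N=0$, and put $\cM=\cM_1(z)$. There is $y\in(-1,-3/4)$
with $\norm{z(y)}_{[1]}\le2\cM$. By \eqref{eq:pde-energy}, there is then
$y_0\in(-3/4,-1/2)$ with $\norm{z_x(y_0)}_{[1]}\le C\cM$. We may assume that $D$
is smooth for $y>y_0$. Indeed, mollify $D$ and keep the value $z(y_0)$. The
solutions converge weakly to $z$ in the energy space, and $\cE_\rho$ is weakly
lower semicontinuous.

The function $g=z_x$ solves $g_y=(Dg)_{xx}$, so $|g|_y\le(D|g|)_{xx}$ in the sense
of distributions. By \eqref{eq:barenblatt}, $\chi(y,x)=\psi(-y,x-x_0)$ satisfies
$\chi_y+D\chi_{xx}\le0$, and it has Gaussian decay. Hence $\int|g|\chi\,dx$ is
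nonincreasing in $y$. Comparing $y=-\rho^2$ with $y=y_0$ gives, for every $x_0$,
\[
\rho^{-2\alpha}\int_{|x-x_0|\le\rho}|g(-\rho^2,x)|\,dx\le Ce^{|x_0|}\cM .
\]
Summation over adjacent intervals yields
\[
|z(-\rho^2,x)-z(-\rho^2,0)|\le C\rho^{2\alpha}(1+|x|/\rho)\,e^{|x|}\cM .
\]
Since $e^{|x|}\le e^{|x|/(2\rho)}$, it follows that
$\norm{z(-\rho^2)-z(-\rho^2,0)}_{[\rho]}^2\le C\rho^{1+4\alpha}\cM^2$. Now
\eqref{eq:pde-energy} at scale $\rho$ proves (b).
\end{IEEEproof}

Fix a trajectory as in Definition~\ref{def:gains}, with both inputs allowed to
be nonzero. Put $\bar r=\max_i\norm{r_i}_\infty$ and $v(y,x)=v_{\lceil y\rceil}(x)$.
Let $\delta=(1-2/m)/4$ and
\[
\nu_\ell=\begin{cases}
\min\{1,\ \ell^{-1}+\tau_a^{-1}\},&\kappa>1,\\
\ell^{-1},&\kappa=1.\end{cases}
\]
The following approximation replaces the missing comparison principle. Its point
is that the switching transients occupy a small set, on which higher
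integrability leaves little energy.

\begin{lemma}\label{lem:approx}
Let $\ell\ge4\ell_*$ be a multiple of $4$ with $\ell^2\le N$, and put
$\Delta_\ell=\nu_\ell^\delta\cE_\ell(v)+\ell\bar r$. There are a solution $z$ of
\eqref{eq:pde} for $N-\ell^2/2\le y\le N$ and a number $z_*$ such that
\[
\cM_{\ell/2}(z-z_*)\le C\cE_\ell(v),\qquad
\cM_{\ell/2}(v-z)\le C\Delta_\ell,\qquad
\cE_{\ell/4}(v)\le C\cE_{\ell/4}(z)+C\Delta_\ell .
\]
\end{lemma}

\begin{IEEEproof}
Write $\cE=\cE_\ell(v)$ and $\nu=\nu_\ell$. Choose an integer
$n\in(N-\ell^2,N-\ell^2/2]$ with $\norm{a_n}_{[\ell]}^2\le2\cE^2/\ell$. Let $z$
solve \eqref{eq:pde} with $z(n)=v_n$, and put $g=z_x$ and $z_*=v_n(0)$. The first
claim follows from \eqref{eq:poincare} and \eqref{eq:pde-energy}.
Lemma~\ref{lem:pde}(a) gives
\begin{equation}\label{eq:g}
\int_n^N\norm g_{[\ell]}^2\,dy\le C\ell\cE^2,\qquad
\norm{w_\ell g}_{\mathcal L_m}^2\le C\ell^{6/m-2}\cE^2 .
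\end{equation}

\emph{Step 1: smoothing.} Let $L=\nu^{-1/2}\in[1,\sqrt\ell]$, and let $\eta$ be a
fixed smooth probability density rescaled to the support $[-L,L]$. Put
$\tilde z_i=\eta*z(i)$, $g_i=\int_{i-1}^ig\,dy$, $u_i=\eta*g_i$, and
$D_i=D_{\sigma_i}$. Equation \eqref{eq:pde} gives
\begin{equation}\label{eq:smoothed}
\tilde z_i-\tilde z_{i-1}=\bigl(\eta*(D_ig_i)\bigr)',\qquad
u_i-\tilde z_{i-1}'=b_i:=\int_{i-1}^i(i-y)\,\eta''*(D_ig)\,dy .
\end{equation}
Hence $e_i=v_i-\tilde z_i$ satisfies the recursion of Lemma~\ref{lem:energy} with
\[
f_i=t_i-K_ib_i+G_ir_i,\qquad t_i:=K_iu_i-\eta*(D_ig_i).
\]
By Lemma~\ref{lem:link}(a) and \eqref{eq:g},
\[
\sum_i\norm{K_ib_i}_{[\ell/2],2}^2\le CL^{-4}\ell\cE^2,\qquad
\sum_i\norm{G_ir_i}_{[\ell/2],2}^2\le C\ell^3\bar r^2 .
\]

\emph{Step 2: the defect $t_i$.} Let $U_i$ be the set of points within $2L$ of a
switch of $\sigma_i$ if $\kappa>1$, and let $U_i=\emptyset$ if $\kappa=1$. We claim
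that
\begin{equation}\label{eq:defect}
\norm{t_i}_{[\ell/2],2}\le CL^{-1}\norm{g_i}_{[\ell/2]}
+C\norm{\mathbf 1_{U_i}g_i}_{[\ell/2]} .
\end{equation}
For $j=0,1,2$, inequality \eqref{eq:freeze} lets us replace $\partial^jK_iu_i$ by
$(\partial^jK_i1)u_i$. The error has norm at most
$C\norm{u_i'}_{[\ell/2]}\le CL^{-1}\norm{g_i}_{[\ell/2]}$. The first two
derivatives of $\eta*(D_ig_i)$ obey the same bound. The terms that remain are
\[
(K_i1-D_i)u_i,\qquad (K_i1)'u_i,\qquad (K_i1)''u_i,\qquad D_iu_i-\eta*(D_ig_i).
\]
If $\kappa=1$, they vanish by Lemma~\ref{lem:link}(b). Otherwise, at distance more
than $L$ from the switches, the last term vanishes and the others are at most
$Ce^{-\lambda L}|u_i|$. At all other points, each term is at most
$C\eta*(\mathbf 1_{U_i}|g_i|)$. This proves \eqref{eq:defect}.

An interval of length $\ell$ contains at most $N_0+\ell/\tau_a$ switches, so
$\int_{U_i}e^{-|x|/\ell}dx\le C\ell L\nu=C\ell\nu^{1/2}$. This bound is trivial
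when $\nu=1$. Since $w_{\ell/2}\le2e^{-|x|/\ell}w_\ell$, H\"older's inequality and
\eqref{eq:g} give
\[
\sum_i\norm{\mathbf 1_{U_i}g_i}_{[\ell/2]}^2
\le C\norm{w_\ell g}_{\mathcal L_m}^2\bigl(\ell^3\nu^{1/2}\bigr)^{1-2/m}
\le C\nu^{2\delta}\ell\cE^2 .
\]
Altogether, $\sum_i\norm{f_i}_{[\ell/2],2}^2\le C\ell\Delta_\ell^2$.

\emph{Step 3: conclusion.} The initial error $e_n=v_n-\eta*v_n$ satisfies
\[
\norm{e_n}_{[\ell/2],1}^2\le CL^2\norm{a_n}_{[\ell]}^2\le C\cE^2\le C\nu\ell\cE^2 .
\]
Lemma~\ref{lem:energy} at scale $\ell/2$ now yields
\begin{equation}\label{eq:error}
\max_i\norm{e_i}_{[\ell/2]}^2+\sum_i\norm{e_i'}_{[\ell/2]}^2
\le C\ell\Delta_\ell^2 .
\end{equation}
For $y\in(i-1,i]$,
\[
\norm{\tilde z_i-z(y)}_{[\ell]}\le CL\norm{g(y)}_{[\ell]}
+C\int_{i-1}^i\norm g_{[\ell]}\,dy .
\]
By \eqref{eq:g}, the square of the left side has integral at most
$CL^2\ell\cE^2\le C\nu\ell^3\cE^2$ over $(n,N)$. With \eqref{eq:error}, this
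proves the second claim. Finally, \eqref{eq:smoothed} gives
$\norm{\tilde z_i'}_{[\ell/4]}^2\le C\int_{i-1}^i\norm g_{[\ell/4]}^2dy$. The third
claim follows from $a_i=\tilde z_i'+e_i'$ and \eqref{eq:error}.
\end{IEEEproof}

We can now bound the response under every admissible switching pattern.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:modes} and~\ref{as:diss} hold, and suppose that
$\kappa=1$ or $\tau_a>0$. Then, for all $N\ge1$ and $2\le q\le\infty$,
\begin{equation}\label{eq:upper}
\Gamma_q(N)\le CN^{\beta+\beta_a},\qquad \Lambda(N)\le CN^{\beta_a}S_N .
\end{equation}
Here $\beta_a=0$ if $\kappa=1$ or $\tau_a=\infty$, and $\beta_a=C\tau_a^{-\delta}$
otherwise. The number $\delta>0$ depends only on $\kappa$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:link}(a), it suffices to treat $N\ge16\ell_*^2$. Put
$\ell_j=4^{J-j}\ell_*$ for $0\le j\le J$, where $J$ is the largest integer with
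$\ell_0^2\le N$. For $j<J$, let $z_j$ be the solution given by
Lemma~\ref{lem:approx} at scale $\ell_j$.

All $z_j$ solve the same linear equation. Their differences are therefore
solutions, and
\[
\cM_{\ell_j/2}(z_j-z_{j-1})\le C(\Delta_{\ell_j}+\Delta_{\ell_{j-1}}).
\]
Write $z_k$ as the sum of $z_0$ and these differences. Subtract the constant
$z_*$ from $z_0$, and apply Lemma~\ref{lem:pde}(b) to each term with
$\rho=\ell_{k+1}$. The third claim of Lemma~\ref{lem:approx} then gives
\[
\cE_{\ell_{k+1}}(v)\le C\Bigl(\frac{\ell_{k+1}}{\ell_0}\Bigr)^{2\alpha}
\cE_{\ell_0}(v)
+C\sum_{j=0}^k\Bigl(\frac{\ell_{k+1}}{\ell_j}\Bigr)^{2\alpha}\Delta_{\ell_j}.
\]
Put $X_j=\ell_j^{-2\alpha}\cE_{\ell_j}(v)$. Since $1-2\alpha=2\beta$ and
$\sum_j\ell_j^{2\beta}\le CS_N$,
\[
X_{k+1}\le C(X_0+S_N\bar r)+C\sum_{j=0}^k\nu_{\ell_j}^\delta X_j .
\]
The sum $\sum_j\nu_{\ell_j}^\delta$ is bounded if $\kappa=1$, and is at most
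$C+C\tau_a^{-\delta}\ln N$ otherwise. The discrete Gronwall inequality yields
\[
X_J\le CN^{\beta_a}(X_0+S_N\bar r).
\]

It remains to treat the two extreme scales. Define
\[
A(x)^2=N^{-1/2}\bigl(w_{\sqrt N}^2*a_0^2\bigr)(x).
\]
Apply Lemma~\ref{lem:energy} to $v_i-v_0(0)$ with $n=0$ and $\ell=\sqrt N$, and use
\eqref{eq:poincare}. This gives $\cE_{\ell_0}(v)\le C\sqrt N(A(0)+\bar r)$, so
$X_0\le CN^\beta(A(0)+\bar r)$. At the smallest scale,
Lemma~\ref{lem:link}(a) gives
$|a_N(0)|\le C\norm{a_{N-1}}_{[\ell_*]}+C\bar r\le CX_J+C\bar r$. The class
$\Sigma$ is shift invariant and $N^\beta\le S_N$. Hence, for every $x$,
\begin{equation}\label{eq:pointwise}
|a_N(x)|\le CN^{\beta_a}\bigl(N^\beta A(x)+S_N\bar r\bigr).
\end{equation}
For $q\ge2$, Young's inequality gives $\norm A_q\le C\norm{a_0}_q$. The resulting
bounds are nondecreasing in $N$, which proves \eqref{eq:upper}.
\end{IEEEproof}

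\subsection{Stability Criterion and Attack Propagation}\label{sec:criterion}

The three theorems combine into a criterion and two exact growth laws. We write
$f\asymp g$ if $f/g$ lies between two positive constants for $N\ge2$.

\begin{corollary}\label{cor:criterion}
Let Assumptions~\ref{as:modes} and~\ref{as:diss} hold.
\begin{enumerate}
\item[(a)] For $\tau_a\in[0,\infty)$ and $2\le q\le\infty$, the platoon is
$\mathcal L_q$ string stable if and only if
\begin{equation}\label{eq:matching}
\frac{1-hk_{2,p}}{k_{1,p}}\quad\text{does not depend on }p .
\end{equation}
\item[(b)] If \eqref{eq:matching} holds, then $\Gamma_\infty(N)\asymp1$ and
$\Lambda(N)\asymp\ln N$.
\item[(c)] If \eqref{eq:matching} fails and $\tau_a=\infty$, then
$\Gamma_\infty(N)\asymp\Lambda(N)\asymp N^{\beta(\kappa)}$. If it fails and
$0<\tau_a<\infty$, both gains lie between $cN^{\beta(\kappa)}$ and
$CN^{\beta(\kappa)+C\tau_a^{-\delta}}$.
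\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Condition \eqref{eq:matching} means $\kappa=1$, which by Lemma~\ref{lem:profile}
is equivalent to $\beta=0$. The lower bounds are Theorems~\ref{thm:peak}
and~\ref{thm:Lq}, and the upper bounds are Theorem~\ref{thm:upper}.
\end{IEEEproof}

\begin{remark}
The estimation error of the observer in \cite{Eslami26} does not depend on the
physical mode. Theorem~1 of that paper therefore bounds $\bar r$ in terms of the
attack rates and the initial observer errors, also under vehicle-specific
switching. Inequality \eqref{eq:pointwise} turns this into a peak bound for
rate-bounded attacks of unbounded amplitude on all links. With matched gains and
uniformly bounded rates and initial errors, the bound is logarithmic in $N$. The
lower bound on $\Lambda$ ranges over all bounded errors. We do not claim that a
given observer can be driven to produce the worst one.
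\end{remark}

\begin{remark}
The acceleration LMI of \cite[Thm.~3]{Eslami26} bounds each link gain by one and
so implies $\Gamma_2\le1$. By Theorem~\ref{thm:Lq}, under
Assumption~\ref{as:modes} it is feasible only for matched gains. Condition
\eqref{eq:matching} is not stated in that paper, but its numerical design obeys
it exactly: with $h=1.2$, the pairs $(k_{1,p},k_{2,p})=(0.47,0.99)$,
$(0.50,1.00)$, and $(0.53,1.01)$ all give $\theta_p=-0.4$. The lags $\tau_p$ and
the gains $k_{3,p}$ affect the assumptions, but enter neither
\eqref{eq:matching} nor $\beta$.
\end{remark}

\section{Worked Example}\label{sec:example}

\subsection{Gains Scheduled in Proportion to the Lag}
Take $h=1$ and two modes with
\[
\tau_p=\frac1{4+\epsilon_p},\qquad k_p=\tau_p[1,4,0]\T,\qquad
\epsilon_p=\pm0.4 .
\]
The lags are about $0.23$~s and $0.28$~s. Here $\theta_p=\epsilon_p$, so
$D_-=0.1$, $D_+=0.9$, and $\kappa=9$. In the original time and with $r_i\equiv0$,
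the function $W=(v_i+\zeta_i)^2+(a_i-3\zeta_i)^2+2\zeta_i^2$ satisfies
\[
\dot W=v_{i-1}^2-v_i^2-(\Delta v_i-a_i)^2
-\bigl[(1+2\epsilon_p)a_i^2-(4+6\epsilon_p)\zeta_ia_i+6\zeta_i^2\bigr].
\]
The bracket has determinant $2-9\epsilon_p^2=0.56$. It is positive definite and
at least $0.09\,a_i^2$. For $v_{i-1}\equiv0$, $W$ is thus a common quadratic
Lyapunov function. Integration gives \eqref{eq:diss} with $\mu=\varepsilon=0.09$,
so both assumptions hold under arbitrary switching.

This platoon never amplifies the $\mathcal L_2$ norm of velocity, whatever the
switching. With any fixed assignment of modes, it does not amplify the
$\mathcal L_2$ norm of acceleration either. Nevertheless, $\Gamma_2(N)$ grows at
least as a power of $N$ for every finite dwell time, and
$\Gamma_\infty(N)\asymp N^{\beta(9)}$ with two switches per vehicle.

To evaluate the exponent, solve the profile equation on each side of $x_*$ and
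put $s=x_*/\sqrt{2D_+}$. The condition $\Psi''(x_*)=0$ becomes
\[
\mathsf D_{2-2\beta}(s)=0,\qquad
{}_1F_1\bigl(\beta-1;\tfrac12;\kappa s^2/2\bigr)=0,
\]
where $\mathsf D$ is the parabolic cylinder function. Series evaluation gives
$s\approx0.39$ and $\beta(9)\approx0.33$. No proof uses these approximate values.

\subsection{Matched Gains}
Keep the lags and the other gains, and change the velocity gains from about
$0.91$ and $1.11$ to $k_{2,p}=1$. Then $\theta_p=0$ in both modes. For the same
$W$,
\[
\dot W=v_{i-1}^2-v_i^2-\bigl(\Delta v_i-a_i-\epsilon_p(a_i-3\zeta_i)\bigr)^2
-\bigl[0.84\,a_i^2-3.04\,\zeta_ia_i+4.56\,\zeta_i^2\bigr].
\]
The bracket is again positive definite, so both assumptions hold. By
Corollary~\ref{cor:criterion}, $\Gamma_2$ and $\Gamma_\infty$ are now bounded and
$\Lambda(N)\asymp\ln N$, under arbitrary vehicle-specific switching.

\section{Conclusion}\label{sec:conclusion}

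Slow switching preserves the internal stability of a CTH platoon, but it need not
preserve string stability when vehicles switch separately. Under the stated
assumptions, string stability holds exactly when all modes produce the same steady
spacing error per unit acceleration. When they do not, worst-case peaks grow with
an exponent that, for rare switching, depends only on the ratio of the extreme
diffusivities.

These are worst-case gains of a linear model. The amplifying patterns are
coordinated across vehicles, and the leader pulse in Theorem~\ref{thm:peak} lasts
a time of order $\sqrt N$. No lower bound is claimed for fleet-synchronous or
randomly timed switching, or under saturation. The exact $\mathcal L_2$ exponent
remains open, as does the question whether the term $C\tau_a^{-\delta}$ can be
removed at a fixed finite dwell time.

\begin{thebibliography}{99}
\bibitem{Swaroop96} D.~Swaroop and J.~K. Hedrick, ``String stability of
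interconnected systems,'' \emph{IEEE Trans. Autom. Control}, vol.~41,
pp.~349--357, 1996.
\bibitem{Ploeg14} J.~Ploeg, N.~van de Wouw, and H.~Nijmeijer, ``$\mathcal L_p$
string stability of cascaded systems: Application to vehicle platooning,''
\emph{IEEE Trans. Control Syst. Technol.}, vol.~22, pp.~786--793, 2014.
\bibitem{Ioannou93} P.~A. Ioannou and C.~C. Chien, ``Autonomous intelligent
cruise control,'' \emph{IEEE Trans. Veh. Technol.}, vol.~42, pp.~657--672, 1993.
\bibitem{Hespanha99} J.~P. Hespanha and A.~S. Morse, ``Stability of switched
systems with average dwell-time,'' in \emph{Proc. IEEE Conf. Decis. Control},
1999, pp.~2655--2660.
\bibitem{Harfouch18} Y.~Abou Harfouch, S.~Yuan, and S.~Baldi, ``An adaptive
switched control approach to heterogeneous platooning with intervehicle
communication losses,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5,
pp.~1434--1444, 2018.
\bibitem{Besselink17} B.~Besselink and K.~H. Johansson, ``String stability and a
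delay-based spacing policy for vehicle platoons subject to disturbances,''
\emph{IEEE Trans. Autom. Control}, vol.~62, pp.~4376--4391, 2017.
\bibitem{Eslami26} A.~Eslami and J.~Yu, ``Resilient control of switched vehicle
platoons under false data injection attacks,'' arXiv:2607.28794, 2026.
\bibitem{Kumar26} N.~Kumar, S.~Li, and S.~Darbha, ``Course-referenced lateral
control of trail-following convoys: String stability and adaptive feedforward
under load uncertainty,'' arXiv:2611.20320, 2026.
\bibitem{Whitham74} G.~B. Whitham, \emph{Linear and Nonlinear Waves}. Wiley,
1974.
\bibitem{Fabes81} E.~B. Fabes and C.~E. Kenig, ``Examples of singular parabolic
measures and singular transition probability densities,'' \emph{Duke Math. J.},
vol.~48, pp.~845--856, 1981.
\bibitem{Krylov16} N.~V. Krylov, ``On parabolic equations in one space
dimension,'' \emph{Comm. Partial Differential Equations}, vol.~41, pp.~644--664,
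2016.
\bibitem{Dong26} H.~Dong and Z.~Li, ``On one-space dimensional parabolic
equations with measurable coefficients: Sobolev estimates and the Alexandrov
maximum principle,'' arXiv:2609.25568, 2026.
\bibitem{Kamin91} S.~Kamin, L.~A. Peletier, and J.~L. V\'azquez, ``On the
Barenblatt equation of elasto-plastic filtration,'' \emph{Indiana Univ. Math.
J.}, vol.~40, pp.~1333--1362, 1991.
\bibitem{Armstrong10} S.~N. Armstrong and M.~Trokhimtchouk, ``Long-time
asymptotics for fully nonlinear homogeneous parabolic equations,'' \emph{Calc.
Var. Partial Differential Equations}, vol.~38, pp.~521--540, 2010.
\bibitem{Gurel14} O.~Gurel-Gurevich, Y.~Peres, and O.~Zeitouni, ``Localization
for controlled random walks and martingales,'' \emph{Electron. Commun. Probab.},
vol.~19, 2014.
\bibitem{Armstrong16} S.~N. Armstrong and O.~Zeitouni, ``Local asymptotics for
controlled martingales,'' \emph{Ann. Appl. Probab.}, vol.~26, pp.~1467--1494,
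2016.
\bibitem{Friedman64} A.~Friedman, \emph{Partial Differential Equations of
Parabolic Type}. Prentice-Hall, 1964.
\bibitem{Avellaneda87} M.~Avellaneda and F.-H. Lin, ``Compactness methods in the
theory of homogenization,'' \emph{Comm. Pure Appl. Math.}, vol.~40,
pp.~803--847, 1987.
\end{thebibliography}
\end{document}
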